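\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{The limiting GMRES convergence curve for the shifted-Laplace preconditioned Helmholtz equation with a localized source in a polyhedron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Helmholtz problems with absorbing boundary conditions lead to non-normal linear systems, for which the standard GMRES theory gives only upper bounds. We compute the convergence curve itself in the high-frequency limit. We treat a homogeneous Lipschitz polygon or polyhedron, a source of the size of a wavelength, a sufficiently fine finite element mesh, and an exactly inverted shifted-Laplace preconditioner whose shift is a fixed multiple of the squared wave-number $\kappa$. The source has to satisfy two non-degeneracy conditions. After $t\kappa$ steps the squared relative residual, in the $L^2$-norm or in the diagonally scaled Euclidean norm, is asymptotic to $(\kappa\int ds/E(s))^{-1}$. Here $E(s)$ is the energy left in the rays from the source at path length $s$, and the limits of integration are explicit in $t$ and the shift. Under the usual stability estimate we also obtain the limit of the relative error. The proof combines geometrical optics with a new inclusion region, which confines the pseudospectrum to a neighborhood of a circular arc.
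\end{abstract}

\section{Introduction}

The finite element discretization of the Helmholtz equation produces large indefinite systems, and absorbing boundary conditions make them non-normal. A standard solver is GMRES with the shifted-Laplace preconditioner \cite{EVO}, in which a loss term $\ii\sigma$ is added to the operator. The usual choice is $\sigma=0.5\kappa^2$, where $\kappa$ is the wave-number. One would like to tell from the weak problem, before any matrix is assembled, how many steps this solver will take.

The existing analysis gives bounds. The eigenvalues of the preconditioned matrix were enclosed in a disc in \cite{GEV}. Field of values (FOV) estimates give $\kappa$-independent convergence when $\sigma/\kappa$ is small \cite{GGS}, but multigrid inversion of the preconditioner calls for $\sigma$ of order $\kappa^2$ \cite{CG}. For such shifts Hannukainen \cite{Han} derived inclusion and exclusion regions for the pseudospectrum. From these and from computed examples he inferred the approximate iteration count $4\kappa\log(1/tol)+4\kappa\log\kappa$, and he noted that finer estimates need finer knowledge of the pseudospectrum. Non-convex inclusion sets are also used in \cite{CrG,GSN}, and GMRES bounds for trapping and nearly resonant problems are given in \cite{MGSS,DMMR}. None of these results determines the actual residual. Exact limiting curves are known for shifted Ginibre matrices \cite{CGT}, and logarithmic asymptotics are available for the conjugate gradient method \cite{BK}. We are not aware of such a result for a non-normal Helmholtz system.

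In this paper we determine the residual, including its constant. Let the domain be a Lipschitz polygon or polyhedron with absorbing and, possibly, sound-soft faces. Let the preconditioner be the exactly inverted Helmholtz operator with $\kappa$ replaced by $m\kappa$, for a fixed complex $m$. Let the source be concentrated within a wavelength of a point at distance $d_0$ from the absorbing faces. We require a sufficiently fine mesh, a source shape whose Fourier transform has no zeros away from the origin, and a nearest absorbing point that is visible from the source and interior to a face. Theorem \ref{th:main} states that if $\kappa\to\infty$ and $n/\kappa\to t$, then
\begin{equation}\label{eq:intro}
\frac{\|r_0\|^2}{\kappa\|r_n\|^2}\;\longrightarrow\;
\frac{\min(t\ell_-,d_0)}{E(0)}+\int_0^{t\ell_+}\frac{ds}{E(s)},
\qquad \ell_\pm:=\frac{2|\im m|}{|1\mp m|^2}.
\end{equation}
The function $E$ is the energy decay curve of geometrical acoustics. It depends on the domain and the source, whereas the shift enters only through $\ell_\pm$. In effect, one GMRES step follows the waves a distance $\ell_+/\kappa$ forward and a distance $\ell_-/\kappa$ backward. The backward motion stops at the first reflection that absorbs perfectly. No non-trapping condition is needed. Formula \eqref{eq:intro} gives the iteration count up to a factor $1+o(1)$, and it ranks the shifts.

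For a Hermitian matrix the squared residual is a Christoffel function, and \eqref{eq:intro} is a non-normal counterpart of the asymptotics in \cite{MNT,To}. Several tools are borrowed. Passing to entire functions of exponential type by normal families follows Lubinsky \cite{Lu}. Exclusion discs are turned into a spectral set by a theorem of \cite{BBC}, much as in \cite{CrG}. The ray description of a concentrated source goes back to \cite{BCKP}; in a polyhedron we obtain what we need from the method of images. Our inclusion region uses complex dilation \cite{AC} and an induction over tangent cones, known from the real Robin problem \cite{BP}. For the complex Robin problem see \cite{BKL}.

Section 2 fixes the problem and defines $E$. Section 3 gives lower and upper bounds for GMRES under abstract assumptions. Section 4 verifies these assumptions, proves \eqref{eq:intro} and evaluates it for squares and cubes. Section 5 discusses the scope of the results.

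\section{Preliminaries}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polygon or polyhedron, and let $\Gamma$ be a non-empty union of its closed faces. Let $H^1_D$ consist of the functions in $H^1(\Omega)$ that vanish on the other faces. We write $\|\cdot\|$ for the $L^2(\Omega)$-norm and its operator norm, and $\|u\|_\kappa^2:=\|\nabla u\|^2+\kappa^2\|u\|^2$. Limits are taken along an arbitrary sequence $\kappa\to\infty$, and the index $\kappa$ is usually dropped. Estimates are meant for large $\kappa$, with constants $c,C>0$ independent of $\kappa$. Put
\[
a_z(u,v):=(\nabla u,\nabla v)+\ii\kappa(u,v)_\Gamma-\kappa^2z(u,v).
\]
Let $V\subset H^1_D$ be the first order Lagrange space on a shape regular mesh of size $h$, with nodal basis $\{\varphi_j\}$ and $L^2$-projection $\Pi$. We seek $u_h\in V$ such that
\begin{equation}\label{eq:weak}
a_1(u_h,v)=(f,v)\quad\forall v\in V .
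\end{equation}
The preconditioner is defined by $a_{m^2}$, where $m$ is fixed and $\im m<0\le\re m$. The loss term $\sigma$ corresponds to $m^2=1-\ii\sigma/\kappa^2$.

Let $P$ on $V$ and $\mathcal P$ on $L^2(\Omega)$ be the operators of the form $\kappa^{-2}a_0$ on $V$ and on $H^1_D$. Their fields of values lie in the quadrant
\[
Q:=\{z : \re z\ge0,\ \im z\ge0\}.
\]
Let $A$, $B$ and $\mathsf M$ be the matrices of $a_1$, $a_{m^2}$ and the $L^2$-inner product. We identify a residual vector $\vec r$ with the function $r\in V$ that satisfies $(r,\varphi_j)=\vec r_j$. Then $\|r\|^2=\vec r^{\,*}\mathsf M^{-1}\vec r$, and $AB^{-1}$ acts as $T:=(P-1)(P-m^2)^{-1}$. Let
\[
\mathcal R_n:=\Big\{\frac{p(z)}{(z-m^2)^n}:\deg p\le n\Big\},\qquad
\mathcal U_n:=\{F(P)r_0 : F\in\mathcal R_n,\ F(1)=1\}.
\]
With right preconditioning and a zero initial guess, $r_0=\Pi f$, and the GMRES residual $r_n$ is the element of least norm in the affine set $\mathcal U_n$.

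\begin{assumption}\label{as:mesh}
The mesh satisfies $\kappa h\to0$ and $\kappa\|\mathcal E\|\to0$, where $\mathcal E:=(P+1)^{-1}\Pi-(\mathcal P+1)^{-1}$.
\end{assumption}

The operator $\mathcal E$ is the Galerkin error of a coercive problem. For fixed $\kappa$ it tends to zero with $h$, so the assumption can always be met. If $\|(\mathcal P+1)^{-1}v\|_{H^2}\le C\kappa^2\|v\|$, as on a convex polygon with $\Gamma=\partial\Omega$, duality gives $\|\mathcal E\|\le C\kappa^2h^2$. Then $\kappa^3h^2\to0$ suffices.

\begin{assumption}\label{as:source}
The source is $f(x)=\kappa^{(d+1)/2}f_0(\kappa(x-x_0))$ with $x_0\in\Omega$. Here $\|f_0\|_{L^2(\mathbb R^d)}=1$, $e^{C|x|}f_0\in L^2(\mathbb R^d)$ for every $C$, and
\[
\hat f_0(\xi):=(2\pi)^{-d/2}\int e^{\ii x\cdot\xi}f_0(x)\,dx\ne0\qquad\forall\xi\in\mathbb R^d\setminus\{0\}.
\]
The distance $d_0:=\operatorname{dist}(x_0,\Gamma)$ is attained at an interior point of a face of $\Gamma$, and the open segment from $x_0$ to that point lies in $\Omega$.
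\end{assumption}

A Gaussian $f_0$ is admissible. The geometric condition always holds if $\Omega$ is convex and $\Gamma=\partial\Omega$. It also holds for the L-shaped domain and the source position used in \cite{Han}. Since $\kappa h\to0$, we have $\|r_0\|^2/\kappa\to1$.

For $\theta\in S^{d-1}$ let $\gamma_\theta(s)$ be the billiard ray with $\gamma_\theta(0)=x_0$ and $\gamma_\theta'(0)=\theta$. We call $\theta$ \emph{regular} if the ray exists for all $s\in\mathbb R$ and avoids edges and vertices. Almost every direction is regular. Indeed, for each finite list of faces only a null set of rays continues into an edge or vertex. Moreover, reflections cannot accumulate at a time $s_*$ and a point $x_*$. Near $x_*$ all faces contain $x_*$, so $|\gamma_\theta-x_*|^2$ is $C^1$ with second derivative $2$. It is at most $(s-s_*)^2$, hence equal to it, and the ray is radial there.

Let $\rho>0$. A reflection at an angle $\vartheta$ to the normal has the coefficient
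\[
\frac{\rho\cos\vartheta-1}{\rho\cos\vartheta+1}\quad\text{on }\Gamma,\qquad -1\quad\text{on the other faces}.
\]
For almost every $\theta$ no coefficient vanishes. For $s\ge0$ let $R_\rho(s,\theta)$ be the product of the coefficients met between the times $0$ and $s$. For $s<0$ let it be the reciprocal of that product. Define
\begin{equation}\label{eq:E}
g_\rho(\theta):=(2\pi\rho^{d-1})^{1/2}\hat f_0(\rho\theta),\qquad
E_\rho(s):=\int_{S^{d-1}}|g_\rho(\theta)|^2R_\rho(s,\theta)^2\,d\theta ,
\end{equation}
and $E:=E_1$. On $[0,\infty)$ each $E_\rho$ is finite, positive and non-increasing. Also $E(s)=E(0)$ for $|s|<d_0$. For $s<-d_0$ we have $E(s)=\infty$. This is because rays that pass close to the nearest absorbing point have $|R_1|\ge\cot^2(\vartheta/2)$, and $\int_0\vartheta^{-4}\vartheta^{d-2}d\vartheta$ diverges. Hence
\begin{equation}\label{eq:Y}
Y(t):=\frac{\min(t\ell_-,d_0)}{E(0)}+\int_0^{t\ell_+}\frac{ds}{E(s)}
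=\int_{-t\ell_-}^{t\ell_+}\frac{ds}{E(s)} .
\end{equation}

The pseudospectrum of $T$ is $\Lambda_\epsilon(T):=\{\xi:\|(T-\xi)^{-1}\|\ge\epsilon^{-1}\}$. We use two facts about spectral sets. By von Neumann's inequality, $\|H(P)\|\le\sup_X|H|$ for bounded holomorphic $H$ in each of the following cases:
\begin{itemize}
\item $X$ is a closed half-plane containing the FOV of $P$;
\item $X=\{|z|\le C\}$ with $C\ge\|P\|$;
\item $X=\{|z-z_0|\ge1/C\}$ with $C\ge\|(P-z_0)^{-1}\|$.
\end{itemize}
By \cite[Theorem 1.1]{BBC}, if $X$ is an intersection of $j$ such sets, then
\begin{equation}\label{eq:BBC}
\|H(P)\|\le\big(j+j(j-1)/\sqrt3\big)\sup_X|H|
\end{equation}
for every rational function $H$ that is bounded on $X$.

\section{Abstract Framework}

In this section $V$ is any finite dimensional inner product space, and $V$, $P$ and $r_0\in V$ depend on $\kappa$. The sets $\mathcal U_n$ are defined as before. Given a sequence $\rho_\kappa\to\rho>0$, we magnify the plane at $\rho_\kappa^2$ by setting
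\[
\zeta:=\frac{\kappa(z-\rho_\kappa^2)}{2\rho_\kappa},\quad Z:=\zeta(P),\quad
S(\tau):=e^{\ii\tau Z},\quad G_\lambda:=(\lambda-\ii Z)^{-1}=\int_0^\infty e^{-\lambda\tau}S(\tau)\,d\tau
\]
for $\tau\ge0$ and $\lambda>0$. The compact sets
\[
K_\delta:=\{w^2:\im w\ge\delta,\ |w|\le1/\delta\}
\]
exhaust $\mathbb C\setminus[0,\infty)$ as $\delta\to0$. Put $X_\delta:=Q\setminus K_\delta$ and $\tilde\phi(\zeta):=\int\phi(s)e^{\ii s\zeta}ds$.

\begin{assumption}\label{as:abs}
\textup{(i)} The FOV of $P$ lies in $Q$.

\textup{(ii)} For every $\delta$ there is $C_\delta$ such that $\|(P-z)^{-1}\|\le C_\delta$ on $K_\delta$.

\textup{(iii)} There are positive non-increasing functions $E_\rho$ on $[0,\infty)$ such that, whenever $\kappa\to\infty$ and $\rho_\kappa\to\rho>0$,
\[
(G_\lambda r_0,G_\mu r_0)\to\int_0^\infty e^{-(\lambda+\mu)s}E_\rho(s)\,ds\qquad\forall\lambda,\mu>0 .
\]
\end{assumption}

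By (i), $S(\tau)$ is a contraction. Condition (ii) is the inclusion region, and we first convert it to a functional calculus.

\begin{lemma}\label{le:set}
Under Assumption \ref{as:abs}, $\|H(P)\|\le C\sup_{X_\delta}|H|$ for every $H$ that is holomorphic near $Q$. The constant depends only on $\delta$ and $C_\delta$.
\end{lemma}

\begin{proof}
Cover $K_\delta$ by finitely many open discs of radius $1/C_\delta$ centered in $K_\delta$. Apply \eqref{eq:BBC} to their complements, to the two half-planes defining $Q$, and to $\{|z|\le\|P\|+1\}$. The intersection lies in $X_\delta$. Runge's theorem extends the estimate from polynomials to $H$.
\end{proof}

\begin{lemma}\label{le:local}
Let Assumption \ref{as:abs} hold and $\rho_\kappa\to\rho>0$. Let $H_\kappa$ be holomorphic near $Q$, with $|H_\kappa|\le C(1+|\zeta|)^{-2}$ on $X_\delta$. Suppose that $H_\kappa\to H$ as functions of $\zeta$, locally uniformly in $\im\zeta\ge0$. Then $H=\tilde\phi$ for some $\phi\in L^2(0,\infty)$, and
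\[
\|H_\kappa(P)r_0\|^2\to\int_0^\infty|\phi|^2E_\rho\,ds .
\]
If $y$ is a bounded sequence, $\psi\in L^2(0,\infty)$ and $(G_\lambda r_0,y)\to\int_0^\infty e^{-\lambda s}\psi\,ds$ for all $\lambda>0$, then $(H_\kappa(P)r_0,y)\to\int_0^\infty\phi\psi\,ds$.
\end{lemma}

\begin{proof}
The limit satisfies $|H|\le C(1+|\zeta|)^{-2}$ on the upper half-plane, so the Paley--Wiener theorem gives $\phi$. The uniformly closed span of the functions $(1-\ii\zeta)/(\lambda-\ii\zeta)$ contains all powers of $(1-\ii\zeta)^{-1}$, by differentiation at $\lambda=1$. It therefore contains $(1-\ii\zeta)H$. Given $\epsilon$, choose a finite sum $H'=\sum_jc_j(\lambda_j-\ii\zeta)^{-1}$ with $|(1-\ii\zeta)(H-H')|\le\epsilon$. Lemma \ref{le:set}, applied to the vector $G_1r_0$, gives
\[
\limsup\Big\|H_\kappa(P)r_0-\sum_jc_jG_{\lambda_j}r_0\Big\|\le C\epsilon\limsup\|G_1r_0\|\le C\epsilon .
\]
By Plancherel's theorem, $\|\phi-\sum_jc_je^{-\lambda_js}\|_{L^2}\le C\epsilon$. Both claims hold for the finite sum by assumption, and $\epsilon$ is arbitrary.
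\end{proof}

The lower bound is proved by duality. The difficulty is that a residual polynomial of degree comparable to $\kappa$ could be exponentially large away from $z=1$. We control it with a filter. For $\epsilon>0$ let $l:=\lceil\epsilon\kappa\rceil$ and
\[
\Phi(z):=\frac{2\ii z}{(z+\ii)^2},\qquad
k(\zeta):=\Big(\frac{e^{\ii\epsilon\zeta}-1}{\ii\epsilon\zeta}\Big)^2,\qquad
\mathcal N_\epsilon:=k(Z)\Phi(P)^l .
\]
On the upper half-plane, $|\Phi|\le1$, $|k|\le1$, $|\Phi-1|\le C|z-1|$ and $|k-1|\le\epsilon|\zeta|$. Hence $\mathcal N_\epsilon$ is a contraction. For $\rho_\kappa=1$ we also get
\begin{equation}\label{eq:filter}
\|\mathcal N_\epsilon v-v\|\le C\epsilon\|Zv\| ,
\end{equation}
with $C$ independent of $\epsilon$.

\begin{theorem}\label{th:lower}
Let Assumption \ref{as:abs} hold, let $n/\kappa\to t>0$, and take $\rho_\kappa=1$. Let $\mathcal I$ be a bounded open interval containing $[-t\ell_-,t\ell_+]$, and let $y\in V$. Suppose that for every sufficiently large $\tau$ there is a bounded sequence $y_\tau\in V$ with
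\begin{equation}\label{eq:dual}
\|S(\tau)^*y_\tau-y\|\to0,\qquad
(G_\lambda r_0,y_\tau)\to\int_{\mathcal I+\tau}e^{-\lambda s}ds\quad\forall\lambda>0 .
\end{equation}
Then for all sufficiently small $\epsilon$, every bounded sequence $u\in\mathcal U_n$ satisfies $(\mathcal N_\epsilon u,y)\to1$. In particular, $\liminf\|u\|\|y\|\ge1$.
\end{theorem}

\begin{proof}
It suffices to prove the claim along a subsequence of any given subsequence. Write $u=F(P)r_0$, and put $F_1:=F\Phi^l$ and $M:=\max_{z\ge0}|F_1(z)|\ge1$.

\emph{Step 1: growth of $F_1$.} The function $F_1(w^2)$ is even and rational in $w$. It has poles of order at most $n$ at $\pm m$ and $2l$ at $\pm m_0$, where $m_0=e^{-\ii\pi/4}$. The factor $\beta_m(w):=(w-\bar m)/(w-m)$ satisfies
\begin{equation}\label{eq:blaschke}
|\beta_m(w)|^2=1+\frac{4\im w\,\im m}{|w-m|^2}.
\end{equation}
Apply the maximum principle to $F_1(w^2)\beta_m^{-n}\beta_{m_0}^{-2l}$ in the lower half-plane, and use evenness. For $\pm\im w\ge0$ this gives
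\begin{equation}\label{eq:BW}
\log\frac{|F_1(w^2)|}{M}\le2|\im w|\Big(\frac{n|\im m|}{|w\pm m|^2}+\frac{\sqrt2\,l}{|w\pm m_0|^2}\Big).
\end{equation}
In particular, $|F_1(z)|\le Me^{C\kappa\im\sqrt z}$ on $Q$.

On $[1,2]$ we have $|\Phi|\ge4/5$, so $|F|\le M(5/4)^l$ there. Chebyshev's growth estimate for the numerator of $F$ gives $|F|\le C^n\max_{[1,2]}|F|$ on $Q$. Therefore $|F_1|\le MC^n(5|\Phi|/4)^l$ on $Q$. The ratio $n/l$ is bounded, and $\Phi$ vanishes at $0$ and $\infty$. So there is $\delta_0\in(0,1)$, independent of $\kappa$, such that $|F_1(z)|\le M/2$ for $z\in Q$ with $|z|\notin[\delta_0,1/\delta_0]$. For $z\in Q$ with $|z|\ge\delta_0$ we have $\im\sqrt z\le C\im z$. We can thus fix $\tau$ so large that \eqref{eq:dual} is available and
\begin{equation}\label{eq:tame}
|F_1|\le Me^{\tau\im\zeta}\quad\text{on }Q,\qquad\text{whenever }\rho_\kappa^2\in[\delta_0,1/\delta_0].
\end{equation}

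\emph{Step 2: $M$ is bounded.} In this step only, choose $\rho_\kappa$ so that $|F_1(\rho_\kappa^2)|=M$. By Step 1, $\rho_\kappa^2\in[\delta_0,1/\delta_0]$, and we may assume $\rho_\kappa\to\rho>0$. By \eqref{eq:BW}, $F_1/M$ is locally bounded as a function of $\zeta\in\mathbb C$. A subsequence converges to an entire function $\Psi$ with $|\Psi(0)|=1$. By \eqref{eq:tame}, Lemma \ref{le:local} applies to $e^{\ii\tau\zeta}kF_1/M$. Its limit $e^{\ii\tau\zeta}k\Psi=\tilde\phi$ is not zero, so
\[
\frac{\|u\|^2}{M^2}\ge\frac{\|S(\tau)k(Z)\Phi(P)^lu\|^2}{M^2}\to\int_0^\infty|\phi|^2E_\rho\,ds>0 .
\]
As $u$ is bounded, $M$ is bounded along the subsequence.

\emph{Step 3: conclusion.} Return to $\rho_\kappa=1$. A further subsequence of $F_1$ converges to an entire function $\Psi$ of $\zeta$, with $\Psi(0)=1$. Since $\sqrt z=1+\zeta/\kappa+O(\kappa^{-2})$, estimate \eqref{eq:BW} gives
\[
|\Psi(\zeta)|\le Ce^{(t\ell_\mp+5\epsilon)|\im\zeta|}\qquad\text{for }\pm\im\zeta\ge0 .
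\]
By the Paley--Wiener theorem, $e^{\ii\tau\zeta}k\Psi=\tilde\phi$, where $\phi$ is supported in the interval $\tau+[-t\ell_--5\epsilon,\,t\ell_++7\epsilon]$ and $\int\phi=1$. For small $\epsilon$ this interval lies in $\mathcal I+\tau$. Lemma \ref{le:local} and \eqref{eq:dual} now give
\[
(\mathcal N_\epsilon u,y)=(S(\tau)\mathcal N_\epsilon u,y_\tau)+o(1)\to\int_{\mathcal I+\tau}\phi\,ds=1 .\qedhere
\]
\end{proof}

For the upper bound we need to know how far the source is from the losses. Let $D:=(\im P)^{1/2}$, where $\im P=(P-P^*)/(2\ii)$. Define $Y$ by the first expression in \eqref{eq:Y}, with $E=E_1$.

\begin{theorem}\label{th:upper}
Let Assumption \ref{as:abs} hold, let $n/\kappa\to t>0$, and take $\rho_\kappa=1$. Let $d_0>0$, and suppose that for every $\delta$ and every $d'<d_0$,
\begin{equation}\label{eq:far}
\|D(P-z)^{-1}r_0\|\le Ce^{-d'\delta\kappa}\qquad\forall z\in K_\delta .
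\end{equation}
Then for every $\epsilon>0$ there are $v\in\mathcal U_n$ such that $\limsup\|v\|^2\le Y(t)^{-1}+\epsilon$ and $\|Zv\|$ is bounded.
\end{theorem}

\begin{proof}
\emph{Step 1: construction.} Fix $0<\tau<\min(t\ell_-,d_0)$. Take $\phi_+\in C_c^\infty(0,t\ell_+)$ and $\phi_-\in C_c^\infty(-\tau,0)$ with $\int(\phi_++\phi_-)=1$. Let $s_0>0$ be smaller than the distances from their supports to the ends of these intervals. Put $l_\pm:=\lfloor s_0\kappa/(2\ell_\pm)\rfloor$ and
\[
p_\pm(x):=\Big(\frac{1+x}2\Big)^{2l_\pm}\sum_{j\ge0}\frac{\ell_\pm}{\kappa}\,
\phi_\pm\Big(\pm\frac{(j+l_\pm)\ell_\pm}{\kappa}\Big)x^j .
\]
Then $\deg p_+\le(t\ell_+-s_0/2)\kappa/\ell_+$ and $\deg p_-\le(\tau-s_0/2)\kappa/\ell_-$. Let $\beta_\pm(w):=\beta_m(\pm w)/\beta_m(\pm1)$, and define
\[
F_\pm(w^2):=\Big(\frac{1-m^2}{w^2-m^2}\Big)^2\big(p_\pm(\beta_\pm(w))+p_\pm(\beta_\pm(-w))\big).
\]
The right-hand side is even and rational in $w$, with poles only at $\pm m$. Hence $F_\pm\in\mathcal R_n$ for large $\kappa$. We also use
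\[
\mathcal C(z):=\ii\,\frac{z-\ii}{z+\ii},\qquad J:=\lfloor\tau\kappa/2\rfloor .
\]

\emph{Step 2: scalar estimates.} The functions $\beta_\pm(w)$ and $\mathcal C(w^2)$ are unimodular on the extended real line and equal $1$ at $w=1$. Their derivatives there are $\pm\ii\ell_\pm$ and $2\ii$, by \eqref{eq:blaschke} and direct calculation. For small $\eta$ and $|w-1|\le\eta$ we therefore have
\[
\log|\beta_\pm(w)|=\mp(\ell_\pm+O(\eta))\im w,\qquad
\log|\mathcal C(w^2)|=-(2+O(\eta))\im w .
\]
Two summations by parts give, in the same disc,
\[
|p_\pm(\beta_\pm(w))|\le C(1+|\zeta|)^{-2}\max(1,|\beta_\pm(w)|)^{\deg p_\pm}.
\]
Fix $\tau<\tau'<d'<d_0$. Choose $\eta$ so small that, in this disc and for $0\le j\le J$,
\begin{align*}
|\beta_-(w)|^{\deg p_-}|\mathcal C(w^2)|^J&\le C\quad\text{if }\im w\ge0,\\
\max(1,|\beta_-(w)|)^{\deg p_-}|\mathcal C(w^2)|^j&\le e^{\tau'\kappa|\im w|}.
\end{align*}

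Now let $z=w^2$ with $\re w\ge0$ lie outside the interior of $K_\delta$. Then $|\im w|\le\delta$ or $|w|\ge1/\delta$. So $|\mathcal C(z)|$, $|\beta_\pm(w)|$ and $|\beta_\pm(-w)|$ are at most $1+C\delta$. The M\"obius maps $\beta_\pm$ take the value $1$ only at $1$. For small $\delta$ it follows that $|1+\beta_\pm|/2\le1-c_\eta$ at $-w$, and also at $w$ if $|w-1|\ge\eta$. Here $c_\eta>0$ does not depend on $\delta$. The corresponding terms in $\mathcal C^jF_\pm$ are at most
\[
Ce^{C\delta\kappa}(1-c_\eta)^{2l_\pm}(1+|z|)^{-2}.
\]
Fix $\delta$ so small that this is at most $Ce^{-c\kappa}(1+|z|)^{-2}$, and that $m^2$ and $-\ii$ are interior to $K_\delta$. We obtain
\begin{align}
|F_+|+|\mathcal C^JF_-|&\le C(1+|\zeta|)^{-2}&&\text{on }X_\delta,\label{eq:s1}\\
|\mathcal C^jF_-|&\le Ce^{\tau'\delta\kappa}&&\text{on }\partial K_\delta,\quad0\le j\le J.\label{eq:s2}
\end{align}
The sums defining $p_\pm$ are Riemann sums. Hence $F_\pm\to\tilde\phi_\pm$ and $\mathcal C^J\to e^{\ii\tau\zeta}$, locally uniformly in $\zeta$.

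\emph{Step 3: energy balance.} For $v\in V$ we have $\|v\|^2-\|\mathcal C(P)v\|^2=4\|D(P+\ii)^{-1}v\|^2$. Therefore
\[
[v]^2:=\|v\|^2-\|\mathcal C(P)^Jv\|^2=4\sum_{j<J}\|D(P+\ii)^{-1}\mathcal C(P)^jv\|^2
\]
defines a seminorm. Let $v_\pm:=F_\pm(P)r_0$ and $v:=v_++v_-$. The rational function $\mathcal C^jF_-/(z+\ii)$ vanishes at infinity and has its poles inside $K_\delta$. Thus
\[
D(P+\ii)^{-1}\mathcal C(P)^jv_-=\frac1{2\pi\ii}\int_{\partial K_\delta}
\frac{\mathcal C(z)^jF_-(z)}{z+\ii}\,D(P-z)^{-1}r_0\,dz .
\]
By \eqref{eq:far} and \eqref{eq:s2}, $[v_-]$ is exponentially small. The same argument applies to $[Zv_-]$. Consequently,
\[
\|v\|^2=\|\mathcal C(P)^Jv\|^2+\|v_+\|^2-\|\mathcal C(P)^Jv_+\|^2+o(1).
\]
By \eqref{eq:s1}, Lemma \ref{le:local} evaluates all three terms, and
\[
\lim\|v\|^2=\int|\phi_+|^2E\,ds+\int|\phi_-(s)|^2E(s+\tau)\,ds
\le\int|\phi_+|^2E\,ds+E(0)\int|\phi_-|^2ds .
\]
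The infimum of the right-hand side over $\tau$ and $\phi_\pm$ is $1/Y(t)$. It is approached by taking $\phi_+$ proportional to $1/E$ and $\phi_-$ proportional to $1/E(0)$, and smoothing.

By \eqref{eq:s1} and Lemma \ref{le:set}, applied to $G_1r_0$, the vectors $Zv_+$ and $\mathcal C(P)^JZv_-$ are bounded. Since $[Zv_-]\to0$, so is $Zv$. Finally we divide $v$ by $F_+(1)+F_-(1)$, which tends to $1$.
\end{proof}

\section{Examples}

We return to the setting of Section 2. We first verify the assumptions of Section 3 for the Helmholtz operator and then apply them to the preconditioned system.

The discrete and continuous resolvents are related by
\begin{equation}\label{eq:res}
(P-z)^{-1}\Pi-(\mathcal P-z)^{-1}
=\big(I+(1+z)(P-z)^{-1}\Pi\big)\,\mathcal E\,\big(I+(1+z)(\mathcal P-z)^{-1}\big).
\end{equation}
The two outer factors are the inverses of $I-(1+z)(P+1)^{-1}\Pi$ and $I-(1+z)(\mathcal P+1)^{-1}$. These operators differ by $(1+z)\mathcal E$. Under Assumption \ref{as:mesh}, a Neumann series shows for bounded $z$ that
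\begin{equation}\label{eq:transfer}
\|(\mathcal P-z)^{-1}\|\le C\kappa\quad\Longrightarrow\quad
\|(P-z)^{-1}\|\le C\big(1+\|(\mathcal P-z)^{-1}\|\big).
\end{equation}

\subsection{Pseudospectrum with absorbing boundary conditions}

The FOV of $P$ gives no information inside $Q$. To remove the interior of $Q$ from the pseudospectrum we study the tangent cones of $\Omega$.

Let $K$ be an open Lipschitz polyhedral cone in dimension at most three, possibly the whole space. Each face is marked as absorbing or as Dirichlet. Let $A_K(\alpha,z)$ be the operator of the form
\[
(\nabla u,\nabla v)_K+\alpha(u,v)_{\text{absorbing faces}}-z(u,v)_K ,
\]
acting from the $H^1(K)$-functions that vanish on the Dirichlet faces to the dual space.

\begin{lemma}\label{le:cone}
Let $\alpha\ne0$ and $\arg\alpha=\pi/2+\vartheta$, where $0\le\vartheta<\pi/2$. Then $A_K(\alpha,z)$ is invertible if $z\ne0$ and $2\vartheta<\arg z<2\pi$.
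\end{lemma}

\begin{proof}
We use induction on the dimension. Dimension zero is trivial.

Suppose first that $K=K'\times\mathbb R$. The Fourier transform in the last variable gives the operators $A_{K'}(\alpha,z-\xi^2)$. They are invertible by induction, because $z-\xi^2$ satisfies the same condition as $z$. For large $|\xi|$ they are uniformly coercive in the norm $(\|\nabla u\|^2+\xi^2\|u\|^2)^{1/2}$, by the trace inequality. Hence $A_K(\alpha,z)$ is invertible.

Next we show that $A:=A_K(\alpha,z)$ is Fredholm for every $K$. In a conic neighborhood of any unit vector of $\overline K$, the marked cone $K$ coincides with a cone of the type just treated. Choose finitely many such neighborhoods covering the unit vectors of $\overline K$, with invertible operators $A_1,A_2,\dots$. Let $A_0:=A_K(\alpha,z_0)$, with $z_0$ so negative that $A_0$ is coercive. Take smooth real $\chi_j$ with $\sum_{j\ge0}\chi_j^2=1$ on $\overline K$. Here $\chi_0$ has compact support, and for $j\ge1$ the function $\chi_j$ is supported in the $j$-th neighborhood and is homogeneous of degree zero for large $|x|$. Since $\nabla\chi_j\to0$ at infinity, Rellich's theorem shows that $A\chi_j-\chi_jA_j$ and $\chi_jA-A_j\chi_j$ are compact. So $\sum_j\chi_jA_j^{-1}\chi_j$ inverts $A$ modulo compact operators.

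If $\arg z>\arg\alpha$, then $1$, $\alpha$ and $-z$ lie in an open half-plane. A multiple of the form is then coercive, and we are done. Otherwise consider the analytic family
\[
A(\mu):=A_K(e^\mu\alpha,e^{2\mu}z),\qquad0\le\im\mu<\pi/2-\vartheta .
\]
Its parameters satisfy the hypothesis of the lemma, so it consists of Fredholm operators. It is coercive in the above sense when $\im\mu>\arg\alpha-\arg z$. Such $\mu$ exist, because $\arg z>2\vartheta$. Dilation of $K$ shows that $A(\mu)$ and $A(\mu+s)$ are equivalent for real $s$. In particular, the family is Fredholm on an open strip containing the above one. By the analytic Fredholm theorem, it is invertible outside a discrete set. This set is invariant under real translations, so it is empty.
\end{proof}

\begin{theorem}\label{th:arc}
Let Assumption \ref{as:mesh} hold. Then $\|(P-z)^{-1}\|\le C_\delta$ on $K_\delta$ for every $\delta$ and all large $\kappa$. For every neighborhood $U$ of the arc
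\[
\Big\{\frac{x-1}{x-m^2}:0\le x\le\infty\Big\}
\]
there is $\epsilon>0$ such that $\Lambda_\epsilon(T)\subset U$ for all large $\kappa$.
\end{theorem}

\begin{proof}
Cover $\overline\Omega$ by finitely many balls in each of which $\Omega$ coincides with a translated cone. Take subordinate smooth functions with $\sum\chi_j^2=1$ on $\overline\Omega$, independent of $\kappa$. On each cone, scaling by $\kappa$ turns $a_z$ into a multiple of $A_K(\ii,z)$. By Lemma \ref{le:cone}, the local operators $A_j$ are invertible in the norm $\|\cdot\|_\kappa$ and its dual, uniformly in $\kappa$ and $z\in K_\delta$. Their commutators with $\chi_j$ have norm $O(\kappa^{-1})$. Hence $\sum\chi_jA_j^{-1}\chi_j$ is a left and right inverse of $a_z$ up to $O(\kappa^{-1})$. This bounds $(\mathcal P-z)^{-1}$, and \eqref{eq:transfer} bounds $(P-z)^{-1}$.

For $\xi\notin U$, the point $z=(1-\xi m^2)/(1-\xi)$ stays in a fixed $K_\delta$, and
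\[
(T-\xi)^{-1}=(1-\xi)^{-1}\big(I+(z-m^2)(P-z)^{-1}\big)
\]
is bounded.
\end{proof}

The inclusion regions in \cite{GEV,Han} are based on the whole disc bounded by the circle of this arc. The gap in the arc is what allows GMRES to move backward along the rays. Next we verify \eqref{eq:far}, using the weights of Combes and Thomas \cite{CT}.

\begin{lemma}\label{le:far}
Under Assumptions \ref{as:mesh} and \ref{as:source}, estimate \eqref{eq:far} holds.
\end{lemma}

\begin{proof}
Let $z\in K_\delta$, $0<\nu<\delta$ and $v:=(\re P-z)^{-1}r_0$, where $\re P=(P+P^*)/2$. Then
\begin{equation}\label{eq:selfadj}
(\nabla v,\nabla\chi)-\kappa^2z(v,\chi)=\kappa^2(f,\chi)\quad\forall\chi\in V.
\end{equation}
Put $\varrho(x):=(|x-x_0|^2+\kappa^{-2})^{1/2}$ and $v_1:=e^{\nu\kappa\varrho}v$. Note that $|\nabla\varrho|\le1$ and $|\nabla^2\varrho|\le C\kappa$. For $\chi_1:=e^{2\nu\kappa\varrho}v$ we have
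\[
(\nabla v,\nabla\chi_1)=\|\nabla v_1\|^2-\nu^2\kappa^2\|v_1\nabla\varrho\|^2
+2\ii\nu\kappa\im(\nabla v_1,v_1\nabla\varrho).
\]
After division by $\kappa^2\|v_1\|^2$, this number lies in the convex set $\{w^2:|\im w|\le\nu\}$. That set has a positive distance from $K_\delta$. Using also the real part, we get
\[
|(\nabla v,\nabla\chi_1)-\kappa^2z(v,\chi_1)|\ge c\|v_1\|_\kappa^2 .
\]
Let $\chi\in V$ be the nodal interpolant of $\chi_1$. Since $v$ is piecewise linear, the elementwise interpolation estimate gives $\|e^{-\nu\kappa\varrho}(\chi-\chi_1)\|_\kappa\le C\kappa h\|v_1\|_\kappa$. Testing \eqref{eq:selfadj} with $\chi$ and using $\kappa h\to0$ yields
\[
\|v_1\|_\kappa\le C\kappa\|e^{\nu\kappa\varrho}f\|\le C\kappa^{3/2}.
\]
By the trace inequality, $\|Dv\|^2=\kappa^{-1}\|v\|_\Gamma^2\le C\kappa e^{-2\nu\kappa d_0}$.

Now $(P-z)^{-1}r_0=v-\ii(P-z)^{-1}D^2v$, so it remains to bound $D(P-z)^{-1}D$. Every $u\in V$ satisfies
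\[
\|Du\|^2\le|z|\|u\|^2+|((P-z)u,u)| ,
\]
and the same holds with $P^*-\bar z$ in place of $P-z$. The second version and Theorem \ref{th:arc} bound $D(P^*-\bar z)^{-1}$, and hence its adjoint $(P-z)^{-1}D$. The first version then bounds $D(P-z)^{-1}D$. The claim follows by taking $\nu$ close to $\delta$.
\end{proof}

\subsection{Propagation along rays}

Fix $\rho_\kappa\to\rho>0$, and write $\omega:=\rho_\kappa\kappa$, $R:=R_\rho$ and $g:=g_\rho$. Let $\mathcal Z$, $\mathcal S$ and $\mathcal G_\lambda$ be defined like $Z$, $S$ and $G_\lambda$, with $\mathcal P$ in place of $P$. Put $\mathcal L:=L^2(\mathbb R\times S^{d-1})$.

The \emph{itinerary} of $(s,\theta)$ consists of the sign of $s$ and the list of faces met by $\gamma_\theta$ between the times $0$ and $s$. Call $\psi\in\mathcal L$ \emph{finite} if it vanishes outside finitely many itineraries. Such functions are dense. For finite $\psi$ define
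\[
W\psi(x):=\sum_{(s,\theta):\ \gamma_\theta(s)=x}|s|^{-(d-1)/2}
e^{\ii\operatorname{sgn}(s)\pi(d-1)/4}e^{-\ii\omega s}\psi(s,\theta).
\]
Each itinerary contributes one term $b_j(x)e^{\mp\ii\omega|x-x_j|}$, where $x_j$ is an image of $x_0$ and $b_j\in L^2(\Omega)$ does not depend on $\kappa$. Polar coordinates give $\sum\|b_j\|^2=\|\psi\|^2$. If two itineraries have the same phase, then $b_jb_{j'}=0$ almost everywhere, since a position and a direction determine the ray. Otherwise the difference of the phases has a non-zero gradient almost everywhere. The Riemann--Lebesgue lemma therefore gives
\[
(W\psi,W\psi')\to(\psi,\psi')_{\mathcal L}.
\]

We say that a sequence $u\in L^2(\Omega)$ has the \emph{profile} $\psi\in\mathcal L$ if $\|u\|\to\|\psi\|$ and $(u,W\psi')\to(\psi,\psi')$ for all finite $\psi'$. Equivalently, $\|u-W\psi'\|\to\|\psi-\psi'\|$ for all finite $\psi'$. By density, profiles respect linear combinations and inner products. By a diagonal argument, every $\psi$ is the profile of some sequence. On $\mathcal L$ we have the strongly continuous contraction semigroup
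\[
(\Sigma(\tau)\psi)(s,\theta):=\frac{R(s,\theta)}{R(s-\tau,\theta)}\,\psi(s-\tau,\theta).
\]

\begin{lemma}\label{le:rays}
Let Assumptions \ref{as:mesh} and \ref{as:source} hold, and let $u$ have the profile $\psi$. Then $\Pi u$, $S(\tau)\Pi u$ and $S(\tau)^*\Pi u$ have the profiles $\psi$, $\Sigma(\tau)\psi$ and $\Sigma(\tau)^*\psi$. Moreover, $G_\lambda r_0$ has the profile $1_{s>0}\,e^{-\lambda s}gR$.
\end{lemma}

\begin{proof}
We place $x_0$ at the origin.

\emph{Step 1: $\mathcal S(\tau)u$ has the profile $\Sigma(\tau)\psi$.} Let $\theta_0$ be a regular direction with non-zero reflection coefficients, and let $\pm s_1$ not be reflection times. Unfold the ray to the segment $[-s_1,s_1]\theta_0$. The unfolded faces cut a thin neighborhood $\mathcal T$ of this segment into pieces $\mathcal T_j$. Each piece is mapped into $\Omega$ by an isometry $\iota_j$, and consecutive isometries agree on the common face. Take $\chi\in C_c^\infty(\mathcal T)$ equal to $1$ near the segment.

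Let $\Theta$ be a neighborhood of $\theta_0$ so small that $\chi=1$ near $[-s_1,s_1]\overline\Theta$, and that $R$ is bounded above and below on $[-s_1,s_1]\times\Theta$. The functions $R\alpha$ with $\alpha\in C_c^\infty((-s_1,s_1-\tau)\times\Theta)$ span a dense subspace of $\mathcal L$ as $\theta_0$ and $s_1$ vary. Both semigroups are contractive, so it suffices to treat $\psi=R\alpha$ and $u=W\psi$.

Let $R_j(\theta)$ be the value of $R_{\rho_\kappa}$ on the $j$-th leg. For $0\le\tau'\le\tau$ put
\[
U_j(x,\tau'):=\Big(\frac{\omega}{2\pi}\Big)^{(d-1)/2}\int_\Theta
R_j(\theta)\,\alpha(x\cdot\theta-\tau',\theta)\,e^{-\ii\omega x\cdot\theta}d\theta .
\]
Let $\tilde u$ be the sum over $j$ of the functions $\chi U_j|_{\mathcal T_j}$, transported to $\Omega$ by $\iota_j$. The stationary points of the integral are $\theta=\pm x/|x|$. By stationary phase, integrals of this form are $O(|x|^{-(d-1)/2})$, and they are $O(\kappa^{-\infty})$ with their derivatives on the support of $\nabla\chi$. The leading term is the corresponding term of $W$. Dominated convergence gives
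\[
\|\tilde u(\tau')-W\Sigma(\tau')\psi\|\to0 .
\]

Applying $\partial_{\tau'}-\frac{\ii}{2\omega}(-\Delta-\omega^2)$ to $U_j$ replaces $\alpha$ by $\frac{\ii}{2\omega}\partial_s^2\alpha$. The interior residual of $\tilde u$ is thus $O(\kappa^{-1})$ in $L^2(\Omega)$. On a Dirichlet face $R_{j+1}=-R_j$, so $\tilde u=0$ there. On an absorbing face,
\[
-\ii\omega\cos\vartheta\,(R_j-R_{j+1})+\ii\kappa(R_j+R_{j+1})=0 ,
\]
so $(\partial_n+\ii\kappa)\tilde u=O(1)$ in $L^2(\Gamma)$. Let $e:=\tilde u-\mathcal S(\tau')u_0$ with $u_0$ in the domain of $\mathcal P$. Testing the weak form of its equation with $e$ gives
\[
\frac12\frac{d}{d\tau'}\|e\|^2+\frac1{2\rho_\kappa}\|e\|_\Gamma^2\le\frac C\kappa\big(\|e\|+\|e\|_\Gamma\big).
\]
Hence $\|e(\tau)\|\le C(\|e(0)\|+\kappa^{-1})$. By density we may take $u_0=u$, and the claim follows. By dominated convergence, $\mathcal G_\lambda u$ has the profile $\int_0^\infty e^{-\lambda\tau}\Sigma(\tau)\psi\,d\tau$.

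\emph{Step 2: the source.} Let $u^0:=2\ii\omega(-\Delta-\omega^2+2\ii\lambda\omega)^{-1}f$ on $\mathbb R^d$. This is the free-space version of $\mathcal G_\lambda f$. The far-field expansion of the fundamental solution gives
\[
u^0=|x|^{-(d-1)/2}e^{\ii\pi(d-1)/4}e^{-\ii\omega|x|-\lambda|x|}g(x/|x|)+o(1),\qquad
\omega^{-1}\partial_{|x|}u^0=-\ii u^0+o(1),
\]
in $L^2$ on every annulus around the origin. By Plancherel's theorem,
\[
\|u^0\|^2_{L^2(\mathbb R^d)}=\int\frac{\kappa|\hat f_0(\xi)|^2\,d\xi}
{\lambda^2+\kappa^2(|\xi|^2-\rho_\kappa^2)^2/(4\rho_\kappa^2)}\to\frac{\|g\|^2_{L^2(S^{d-1})}}{2\lambda}.
\]
This equals the squared norm of the leading term, so the first expansion holds in $L^2(\mathbb R^d)$.

Let $\chi(|x|)$ be a smooth cutoff supported in a ball inside $\Omega$ and equal to $1$ near the origin. Then $(\lambda-\ii\mathcal Z)(\chi u^0)=f+\chi'u^0+o(1)$, and therefore
\[
\mathcal G_\lambda f=\chi u^0-\mathcal G_\lambda(\chi'u^0)+o(1).
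\]
By Step 1, the right-hand side has the profile
\[
1_{s>0}\,e^{-\lambda s}gR\,\Big(\chi(s)-\int_0^s\chi'\Big)=1_{s>0}\,e^{-\lambda s}gR .
\]

\emph{Step 3: discretization.} We have $G_\lambda=2\ii\rho_\kappa\kappa^{-1}(P-z)^{-1}$ with $z=\rho_\kappa^2-2\ii\lambda\rho_\kappa/\kappa$. Both resolvents at this $z$ are $O(\kappa)$. By Step 2, $\|(\mathcal P-z)^{-1}f\|=O(\kappa)$ as well. So \eqref{eq:res} and Assumption \ref{as:mesh} give
\[
\|G_\lambda\Pi-\mathcal G_\lambda\|\to0,\qquad\|G_\lambda r_0-\mathcal G_\lambda f\|\to0 .
\]
The function $e^{\ii\tau\zeta}(\lambda-\ii\zeta)^{-1}$ is a uniform limit on the upper half-plane of polynomials in $(1-\ii\zeta)^{-1}$ without constant term. By von Neumann's inequality, $\|S(\tau)G_\lambda\Pi-\mathcal S(\tau)\mathcal G_\lambda\|\to0$. By Step 1, $\lim_\kappa\|\lambda\mathcal G_\lambda u-u\|$ tends to zero as $\lambda\to\infty$. It follows that $\Pi u-u\to0$ and $S(\tau)\Pi u-\mathcal S(\tau)u\to0$.

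For the adjoint, note that $S(\tau)^*v=\overline{S(\tau)\bar v}$. Complex conjugation maps the profile $\psi$ to $\overline{\psi(-s,-\theta)}$. Since $R(-s,-\theta)=1/R(s,\theta)$, this map carries $\Sigma(\tau)$ to $\Sigma(\tau)^*$.
\end{proof}

Taking inner products of the profiles of $G_\lambda r_0$ and $G_\mu r_0$ proves Assumption \ref{as:abs}(iii), with $E_\rho$ as in \eqref{eq:E}.

\subsection{Shifted-Laplace preconditioned Helmholtz equation}

We can now prove the main result. Let $\mathsf M_L:=\operatorname{diag}(\int_\Omega\varphi_j)$ be the lumped mass matrix, and let $u_n$ be the $n$-th iterate of GMRES in the $L^2$-norm. Define
\[
s_-:=\min(t\ell_-,d_0),\qquad\phi_t:=\frac{1_{(-s_-,\,t\ell_+)}}{Y(t)\,E},
\]
so that $\int\phi_t=1$.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:mesh} and \ref{as:source} hold. Let GMRES be started from zero, and let $\kappa\to\infty$ and $n/\kappa\to t\in(0,\infty)$.

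\textup{(a)} There holds that
\begin{equation}\label{eq:main}
\kappa\,\frac{\|r_n\|^2}{\|r_0\|^2}\to\frac1{Y(t)},
\end{equation}
and $r_n$ has the profile $\phi_tg_1R_1$.

\textup{(b)} The limit \eqref{eq:main} also holds for the Euclidean residuals of standard GMRES, after $A$ and $B$ are scaled on both sides by $\mathsf M_L^{-1/2}$.

\textup{(c)} Assume in addition the stability estimate $\|(\mathcal P-1)^{-1}\|\le C\kappa$. Then $\int_0^\infty E<\infty$ and
\[
\frac{\|u_h-u_n\|^2}{\|u_h\|^2}\to
\frac{\int_{-s_-}^\infty\big(\int_{-s_-}^s\phi_t\big)^2E(s)\,ds}{\int_0^\infty E(s)\,ds}.
\]
\end{theorem}

\begin{proof}
Take $\rho_\kappa=1$ and write $Y=Y(t)$, $g=g_1$ and $R=R_1$.

(a) Theorem \ref{th:arc} and Lemmas \ref{le:far} and \ref{le:rays} verify the hypotheses of Theorem \ref{th:upper}. Hence $\limsup\|r_n\|^2\le1/Y$.

Let $\mathcal I$ be a bounded open interval containing $[-t\ell_-,t\ell_+]$. Let $\Theta\subset S^{d-1}$ be a set of positive measure such that $|R|$ is bounded above and below on $[-j,j]\times\Theta$ for every $j$. Increasing sequences of such sets exhaust $S^{d-1}$ up to a null set. Put
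\[
E^\Theta(s):=\int_\Theta|g|^2R^2d\theta,\qquad
\psi_0:=1_{\mathcal I\times\Theta}\,\frac{gR}{E^\Theta},\qquad
\psi_\tau(s+\tau,\theta):=\frac{R(s,\theta)}{R(s+\tau,\theta)}\,\psi_0(s,\theta).
\]
Then $\Sigma(\tau)^*\psi_\tau=\psi_0$ and $\int gR\,\overline{\psi_\tau}\,d\theta=1_{\mathcal I+\tau}$. Choose $y,y_\tau\in V$ with the profiles $\psi_0,\psi_\tau$. By Lemma \ref{le:rays} they satisfy \eqref{eq:dual} for large $\tau$. Theorem \ref{th:lower} gives
\[
\liminf\|r_n\|^2\ge\|\psi_0\|^{-2},\qquad\|\psi_0\|^2=\int_{\mathcal I}\frac{ds}{E^\Theta(s)}.
\]
By \eqref{eq:Y} and dominated convergence, $\|\psi_0\|^2$ can be made arbitrarily close to $Y$. Thus $\|r_n\|^2\to1/Y$. Since $\|r_0\|^2/\kappa\to1$, this is \eqref{eq:main}.

The minimality of $r_n$ gives
\begin{equation}\label{eq:orth}
(v,r_n)=\|r_n\|^2,\qquad\|v-r_n\|^2=\|v\|^2-\|r_n\|^2\qquad\forall v\in\mathcal U_n .
\end{equation}
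By Theorem \ref{th:upper}, $r_n$ is therefore asymptotically as close as we like to a sequence $v$ with $\|Zv\|$ bounded. So \eqref{eq:filter} shows that $\limsup\|\mathcal N_\epsilon r_n-r_n\|$ tends to zero with $\epsilon$. Theorem \ref{th:lower} then gives $(r_n,y)\to1$. Expanding the squares, we find
\[
\lim\|r_n-y/Y\|^2=\frac{\|\psi_0\|^2-Y}{Y^2}=\|\phi_tgR-\psi_0/Y\|^2 .
\]
The middle term is arbitrarily small, which identifies the profile.

(b) The scaled Euclidean norm of a residual is $\|r\|_*:=(r,\Pi_Lr)^{1/2}$, where
\[
\Pi_Lr:=\sum_j\frac{(r,\varphi_j)}{\int_\Omega\varphi_j}\,\varphi_j .
\]
From $\mathsf M\le\mathsf M_L\le(d+2)\mathsf M$ we get $\|r\|_*^2\le\|r\|^2\le(d+2)\|r\|_*^2$. Comparing nodal values gives $\|\Pi_Lv-v\|\le Ch\|\nabla v\|$ on $V$. The approximations $v$ of $r_n$ in (a) satisfy $\|\nabla v\|^2=\kappa^2\re(Pv,v)\le C\kappa^2$. As $\kappa h\to0$, it follows that $\Pi_Lr_n-r_n\to0$. In the same way, $\|r_0\|_*/\|r_0\|\to1$.

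Let $r_n^*$ minimize $\|\cdot\|_*$ over $\mathcal U_n$. Then $\|r_n^*\|_*\le\|r_n\|$, so $r_n^*$ is bounded. By \eqref{eq:orth},
\[
\|r_n^*\|_*\|r_n\|\ge|(r_n^*,\Pi_Lr_n)|=\|r_n\|^2+o(1).
\]
Hence $\|r_n^*\|_*^2\to1/Y$.

(c) By \eqref{eq:transfer}, $G_0:=(-\ii Z)^{-1}$ is bounded. The functions $u_h$ and $u_h-u_n$ are the same multiple of $G_0r_0$ and $G_0r_n$. The identity $G_0-G_\lambda=\lambda G_0G_\lambda$ shows that $G_0r_0$ is bounded. It also gives $\|G_0v\|=(1+O(\lambda))\|G_\lambda v\|$, uniformly in $\kappa$ and $v$. By Lemma \ref{le:rays} and (a),
\[
\|G_\lambda r_0\|^2\to\int_0^\infty e^{-2\lambda s}E\,ds,\qquad
\|G_\lambda r_n\|^2\to\int_{-s_-}^\infty\Big(\int_{-s_-}^se^{-\lambda(s-s')}\phi_t(s')\,ds'\Big)^2E(s)\,ds .
\]
Let $\lambda\to0$ and use monotone convergence.
\end{proof}

The stability estimate in (c) is known, for instance, for convex polygons with $\Gamma=\partial\Omega$ \cite{Me}. Part (c) explains the factor $\kappa$ in \eqref{eq:main}. The relative error falls from $1$ to $0$ while the relative residual is of order $\kappa^{-1/2}$, so this is the scale on which a stopping tolerance should be set.

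\begin{corollary}\label{co:N}
Let Assumptions \ref{as:mesh} and \ref{as:source} hold, and fix $tol>0$. Let $N$ be the first $n$ with $\|r_n\|\le tol\,\kappa^{-1/2}\|r_0\|$. Then
\[
N/\kappa\to t_*,\qquad\text{where }Y(t_*)=tol^{-2}.
\]
For a given $\arg m$, the limit $t_*$ is smallest when $|m|=1$. Among all shifts with $\re m^2\le0$, the choice $m^2=-\ii$ maximizes $Y(t)$ for every $t\ge(1+\sqrt2)d_0$.
\end{corollary}

\begin{proof}
The function $Y$ is continuous and increases strictly from $0$ to $\infty$, and $\|r_n\|$ is non-increasing. So the first claim follows from \eqref{eq:main}. For $m=|m|e^{-\ii\vartheta}$,
\[
\ell_\pm=\frac{2\sin\vartheta}{|m|+|m|^{-1}\mp2\cos\vartheta}.
\]
Both numbers are largest at $|m|=1$, where $\ell_+=\cot(\vartheta/2)$ and $\ell_-=\tan(\vartheta/2)$. The condition $\re m^2\le0$ means $\vartheta\ge\pi/4$. Under it, $m^2=-\ii$ maximizes $\ell_+$, and it gives $t\ell_-\ge d_0$ for the stated $t$.
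\end{proof}

These choices of the shift were obtained in \cite{GEV} by optimizing an eigenvalue bound. The corollary shows that they are optimal for the actual limiting residual.

\subsection{Squares and cubes}

In a square or a cube the decay rate of $E$ can be computed by hand.

\begin{corollary}
Let $\Omega=(0,L)^d$ and $\Gamma=\partial\Omega$. Under the assumptions of Corollary \ref{co:N},
\[
\lim_{tol\to0}\ \lim_{\kappa\to\infty}\ \frac{N}{\kappa\log(1/tol)}
=\frac{L}{2\sqrt d\,\artanh(d^{-1/2})\,\ell_+}.
\]
\end{corollary}

\begin{proof}
Up to time $s$, a ray has $\nu_j$ reflections at the faces normal to the $j$-th axis, where $|\nu_j-s|\theta_j|/L|\le1$. Thus
\[
R_1(s,\theta)^2=\exp\Big(-4\sum_j\nu_j\artanh|\theta_j|\Big).
\]
The function $x\artanh x$ is convex in $x^2$. Hence $\sum_j|\theta_j|\artanh|\theta_j|$ has the minimum $b:=\sqrt d\,\artanh(d^{-1/2})<1.25$, attained in the diagonal directions. If all $|\theta_j|\le0.99$, then $\sum_j\nu_j\artanh|\theta_j|\ge bs/L-C$. Otherwise a single term already exceeds this bound. So $E(s)\le Ce^{-4bs/L}$. Small neighborhoods of a diagonal give the matching lower bound on the exponential scale. Therefore $\log Y(t)\sim4b\ell_+t/L$ as $t\to\infty$, and Corollary \ref{co:N} gives the claim.
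\end{proof}

For $\sigma=0.5\kappa^2$ we have $\ell_+\approx8.116$ and $\ell_-\approx0.116$. On the unit square the corollary then reads
\[
N\approx0.0494\,\kappa\log(1/tol).
\]
For comparison, the geometry-independent estimate in \cite{Han} has the coefficient $4$ in front of the logarithm of the tolerance.

\section{Conclusions}

The main result is Theorem \ref{th:main}. For a source of the size of a wavelength in a polygon or polyhedron, it expresses the limiting GMRES residual through the ray energy $E$ and two numbers determined by the shift. Under the stability estimate it does the same for the error. These quantities can be evaluated without assembling a matrix.

The pseudospectrum and the rays have separate roles. The inclusion region of Theorem \ref{th:arc} is the same for all admissible domains, and it fixes the distances $\ell_\pm/\kappa$ covered in one step. The geometry enters only on the scale $\kappa^{-1}$, where it fixes $E$.

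The results are limits at fixed $t$, and we have not proved a rate of convergence in $\kappa$. We have not treated worst-case right-hand sides, inexact preconditioners, curved boundaries or variable wave speed. The framework of Section 3 does not use the polyhedral structure. Extending the formula to curved boundaries, variable media or Maxwell's equations would require verifying Assumption \ref{as:abs}, \eqref{eq:dual} and \eqref{eq:far} for those problems.

\end{document}
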